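# Selective Inference for Aggregate Group Effects: A Lévy–Khintchine Characterization and Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which summaries $n^{-1}\sum_g f(\theta_g)$ of $n$ group effects can be learned when coverage must hold conditionally on selection. The groups are orthogonal and of fixed size, and the noise is Gaussian with known variance. For continuous $f$, consistent lower confidence bounds exist after every two-outcome selection rule, at every noise level, if and only if $f-f(0)$ is the cumulant generating function of an infinitely divisible law. Consistent bounds on both sides exist only for affine $f$.

For i.i.d. effects in a known compact set and bounded lower semicontinuous $f$, we give a formula for the largest value that can be certified after every rule with $o(\sqrt n)$ outcomes. For the average group norm, with bounded effects but no known bound, this value is the mean norm of Tweedie's estimate. When the effects are rotation invariant, it equals the mean of the inner product that Yang, Barber, Jain and Lafferty use as a conservative substitute for the norm.

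## 1 Introduction

The conditional approach to selective inference asks that a confidence statement hold given the event that led us to make it [8]. For linear contrasts of a Gaussian mean, the polyhedral lemma [13] and its descendants meet this requirement; see [16] for a recent review. In a group-sparse model, however, the natural summaries are nonlinear. We want to know how large the selected groups' effects are, and how many of them are nonzero.

Loftus and Taylor [15] test whether a selected group has any effect. Yang, Barber, Jain and Lafferty [22] bound the norm of that effect from below. Their bound is exact for a smaller quantity, the inner product of the effect with the observed direction. They observe that it is conservative for the norm and has no general two-sided version.

With many groups, one might expect to remove this gap by pooling. Without selection, the average of any continuous function of bounded effects can be estimated consistently, by approximating the function with polynomials and estimating those without bias. Cai and Low [3] treat the $\ell_1$ norm, and Jin [10] treats the proportion of nonzero effects.

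Our main contribution is to identify exactly how much of this survives selection, in the worst case over rules.

- **Which targets survive.** Among continuous functions, those that can be consistently bounded from below after every two-outcome rule, at all noise levels, are the Lévy–Khintchine exponents. The only power of the norm among them is the square (Theorem 1).
- **How much of the others survives.** For i.i.d. effects in a compact set and rules with $o(\sqrt n)$ outcomes, the best lower bound has an exact limit. It is determined by the ways of writing the Bayes rule as an average of other Bayes rules (Theorem 2).
- **The gap in [22] is unavoidable.** Take the same class of rules and i.i.d. bounded, rotation-invariant effects whose bound is unknown. The limit for the average norm is then the average inner product, and the limit for the proportion of nonzero groups is zero (Theorem 3).

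The closest negative results we know are those of Kivaranovic and Leeb [11] and Hoff and Tokdar [9], which show that certain selective intervals for a linear target have infinite expected length. Ours concern consistency itself, apply to every valid procedure, and have matching positive results. Donoho [5] found a different one-sided phenomenon for functionals of a density, without selection.

Section 2 states the general results, and Section 3 applies them to group-sparse regression. Proofs are in the appendix.

## 2 Main results: selective inference over many groups

We observe independent vectors
$$Y_g\sim\mathcal N(\theta_g,\sigma^2I_k),\qquad \theta_g\in\Theta\subseteq\mathbb R^k,\qquad g=1,\dots,n,$$
where $k$ is fixed and $\sigma$ is known. In regression, the $Y_g$ are the projections of the response onto mutually orthogonal subspaces, and we condition on the remaining component. Orthogonal groups give such subspaces, as do the successive steps of forward stepwise regression. The target is
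$$T_f(\theta)=\frac1n\sum_{g=1}^n f(\theta_g).$$

A *selection rule with $K$ outcomes* is a Borel partition $A_1,\dots,A_K$ of $\mathbb R^{nk}$. Fix $\alpha\in(0,1)$. A *selective lower bound* is a possibly randomized statistic $L$, which may depend on the rule, such that
$$\mathbb P_\theta\{L>T_f(\theta),\,Y\in A_e\}\le\alpha\,\mathbb P_\theta\{Y\in A_e\}\quad\text{for all }e\text{ and all }\theta\in\Theta^n.\tag{1}$$
Selective intervals are defined in the same way.

For a finite measure $b$ on means, $p_b$ denotes its convolution with the noise density. We write $b_y$ for the posterior given $y$, $b_y(f)=\int f\,db_y$, and $m_b(y)$ for the posterior mean. The law $\mathbb P_G$ draws the $\theta_g$ independently from $G$. We use $\mathbb P_G$ only to measure accuracy; coverage always means (1). Finally,
$$H_t=\{\theta\in\Theta^n:T_f(\theta)\le t\}.$$

### 2.1 Background: the truncated projection lemma

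Let $\mathrm{dir}(y)=y/\|y\|$. Yang et al. [22, Lemma 1] condition on selection, on $\mathrm{dir}(Y_g)$, and on the data outside group $g$. The resulting law of $\|Y_g\|$ depends on the mean only through $\langle\mathrm{dir}(Y_g),\theta_g\rangle$. They obtain a lower bound for the norm from
$$\langle\mathrm{dir}(Y_g),\theta_g\rangle\le\|\theta_g\|.\tag{2}$$
We ask whether any method can do better by conditioning on less and using all the groups together.

### 2.2 Key lemma: imitating a likelihood

Conditioning removes normalizing constants. A null hypothesis can therefore imitate the truth whenever some mixture of null densities, of any total mass, is comparable to the true density on the selected event. Our key lemma constructs such mixtures from the Poisson weights of the random energy model [19, 17].

**Lemma 1** (Imitation). *Let $\Theta$ be compact, $f$ bounded and Borel, and $G$ a distribution on $\Theta$. Let $b$ be a random measure on $\Theta$ whose mass is bounded away from $0$ and $\infty$, and put $a_b=p_b/p_G$. Let $\gamma_n\in(0,1/2]$ converge to $\gamma$, and suppose that*
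$$R_n(y)=\log\mathbb E_b\,a_b(y)^{\gamma_n}\quad\text{satisfies}\quad \mathrm{Var}_{p_G}(R_n)=O(1/n).$$
*Fix $\epsilon\in(0,1)$ and*
$$t>t_*:=\int\frac{\mathbb E_b[a_b(y)^\gamma\, b_y(f)]}{\mathbb E_b\,a_b(y)^\gamma}\,p_G(y)\,dy.$$
*There is a constant $C$ such that, for all large $n$, some finite measure $\pi$ on $H_t$ satisfies*
$$\mathbb P_G\{|\ell(Y)|\le C/\gamma_n\}\ge1-\epsilon,\qquad \ell=\log(p_\pi/p_G^{\otimes n}).$$

To use the lemma, let $L$ be any selective lower bound and put $\phi(y)=\mathbb P\{L>t\mid Y=y\}$. Integrating (1) against $\pi$ gives
$$\mathbb E_G[\phi\, e^\ell 1_{A_e}]\le\alpha\,\mathbb E_G[e^\ell1_{A_e}].$$
We apply this inequality to two rules.

*Rule 1: report a rounded Bayes factor.* Divide $[-C/\gamma_n,C/\gamma_n]$ into intervals of length at most $\epsilon$. Report which one contains $\ell(Y)$, or that none does. This rule has $O(1/\gamma_n)$ outcomes, and
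$$\mathbb P_G\{L>t\}\le\alpha e^\epsilon+\epsilon.\tag{3}$$

*Rule 2: threshold a Bayes factor.* If $\gamma_n=1/2$, report whether $Y$ lies in $A=\{\ell\le2C\}$. This event has probability at least $1-\epsilon$, and
$$\mathbb P_G\{Y\in A,\ L\le t\}\ge e^{-2C}\,\mathbb E_G[(1-\phi)e^\ell1_A]\ge e^{-4C}(1-\alpha)(1-\epsilon).\tag{4}$$

### 2.3 Which targets survive selection

Take $\Theta=\mathbb R^k$. Call $f$ *certifiable at noise level $\sigma$* if every sequence of two-outcome rules admits selective lower bounds $L_n$ with
$$\sup_{\max_g\|\theta_g\|\le B}\mathbb P_\theta\{L_n<T_f(\theta)-\epsilon\}\to0\quad\text{for all }B,\epsilon>0.$$

**Theorem 1** (Characterization). *Let $f:\mathbb R^k\to\mathbb R$ be continuous.*

*(a) The function $f$ is certifiable at every noise level if and only if*
$$f(\theta)=f(0)+\langle v,\theta\rangle+\tfrac12\theta^\top\Sigma\theta+\int\big(e^{\langle z,\theta\rangle}-1-\langle z,\theta\rangle\big)\,\nu(dz),\tag{5}$$
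*where $v\in\mathbb R^k$, $\Sigma\succeq0$, and $\nu$ is a positive measure on $\mathbb R^k\setminus\{0\}$ with $\int\|z\|^2e^{\langle z,\theta\rangle}\nu(dz)<\infty$ for all $\theta$.*

*(b) If $f$ is certifiable at one noise level, it is convex. Thus, at any fixed $\sigma$, both $f$ and $-f$ are certifiable if and only if $f$ is affine.*

*(c) Suppose $f$ is not affine and $\alpha<1/2$. For each $\sigma$ there are a finitely supported $G$, a constant $c>0$, and rules with boundedly many outcomes such that, for all large $n$, every selective interval for $T_f$ has length at least $c$ with $\mathbb P_G$-probability at least $c$.*

*(d) At any fixed $\sigma$, the function $\|\theta\|^p$, $p>0$, is certifiable if and only if $p=2$.*

The negative statements use coverage only on a finite set $\Theta$. On such a set, $T_f$ is estimable at rate $n^{-1/2}$ without selection. The failures are therefore caused by selection, and not by unbounded parameters.

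### 2.4 The exact limit for a general target

From now on $\sigma=1$ unless stated otherwise. Let $\Theta$ be compact, and let $\mathcal P$ be the set of distributions on $\Theta$ with the weak topology. Define
$$J_G(b)=\int b_y(f)\,p_G(y)\,dy.$$
This is the average posterior estimate of $f$ reported by someone with prior $b$ when the data come from $G$. Now set
$$\underline f(G)=\inf\Big\{\int J_G(b)\,N(db)\ :\ \int m_b(y)\,N(db)=m_G(y)\ \text{ for all }y\Big\},\tag{6}$$
where $N$ ranges over probability measures on $\mathcal P$. Taking $N$ to be the point mass at $G$ shows that $\underline f(G)\le\int f\,dG$.

**Theorem 2** (Exact limit). *Let $\Theta$ be compact and let $f$ be bounded and lower semicontinuous.*

*(a) For any rules with $o(\sqrt n)$ outcomes, there are selective lower bounds $L_n$, not depending on $G$, such that*
$$\mathbb P_G\{L_n<\underline f(G)-\epsilon\}\to0\quad\text{for every }G\in\mathcal P\text{ and }\epsilon>0.$$

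*(b) For every $G\in\mathcal P$ and $\epsilon>0$, there are rules with $O(n^{1/4})$ outcomes such that all selective lower bounds satisfy*
$$\limsup_n\,\mathbb P_G\{L_n>\underline f(G)+\epsilon\}\le\alpha+\epsilon.$$

The constraint in (6) involves the Bayes rule $m_G(y)=y+\nabla\log p_G(y)$, which is Tweedie's formula [18, 6]. Informally, selection leaves this rule identifiable, but we cannot tell whether it comes from one prior or is an average over several.

Neither exponent can be improved in general. Rules with $O(\sqrt n)$ outcomes can reduce the limit to $\min_\Theta f$, and (b) can fail for rules with $o(n^{1/4})$ outcomes. Both facts are proved at the end of Appendix A.2.

## 3 Applications to group-sparse regression

### 3.1 General recipe

For targets of the form (5), the lower bound is explicit. Assume $f(0)=0$. Let $X_s\in\mathbb R^{nk}$ consist of $n$ independent Lévy processes with cumulant generating function $sf$, so that
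$$\mathbb E\,e^{\langle\theta,X_s\rangle}=e^{snT_f(\theta)}.$$
If $A$ is the observed selection event, define
$$W_s(y)=\mathbb E\big[1_A(y-X_s)\,e^{\langle y,X_s\rangle-\|X_s\|^2/2}\big],$$
$$\mathcal E(t)=\sqrt n\int_0^{1/\sqrt n}e^{-snt}\,W_s(Y)\,ds,\qquad L=\sup\{t:\mathcal E(t)\ge1/\alpha\}.\tag{7}$$

**Proposition 1.** *The bound (7) satisfies (1) with $\Theta=\mathbb R^k$, for every $n$ and every rule. Suppose also that $\nu$ has bounded support. For $B,\epsilon>0$ there are $C$ and $n_0$, depending only on $f,k,B,\alpha,\epsilon$, such that*
$$\mathbb P_\theta\big\{L<T_f(\theta)-CK\log(2K)/\sqrt n\big\}\le\epsilon$$
*whenever $n\ge n_0$, the rule has $K$ outcomes, and $\max_g\|\theta_g\|\le B$.*

One can approximate $\mathcal E$ by drawing $s$ uniformly, drawing $X_s$, and rerunning the selection algorithm on $Y-X_s$. Coverage remains valid for any fixed number of draws, although the accuracy statement concerns the exact integral.

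Rerunning the algorithm is familiar from black-box selective inference [14]. Shifted density ratios go back to empirical Bayes [18], and $\mathcal E$ is an e-value in the sense of [21].

### 3.2 The group norm and the number of active groups

For the two summaries most closely tied to group sparsity, the limit has a closed form when no bound on the effects is known.

**Theorem 3.** *Let $\Theta=\mathbb R^k$, and let $G$ range over compactly supported distributions. Both conclusions of Theorem 2 hold with*
$$\underline f(G)=\mathbb E_G\|m_G(Y_1)\|\quad\text{for }f(\theta)=\|\theta\|,$$
$$\underline f(G)=0\quad\text{for }f(\theta)=1\{\theta\ne0\}.$$
*If $G$ is rotation invariant (symmetric, when $k=1$), the first limit equals*
$$\mathbb E_G\langle\mathrm{dir}(Y_1),\theta_1\rangle.$$

For rotation-invariant effects, then, no method can recover any of the average gap in (2) uniformly over these rules. For example, let $k=1$ and let the effects be $\pm1$ with equal probability. Their average size is $1$, but the limit is $2\Phi(1)-1\approx0.683$.

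Rules with boundedly many outcomes already force a loss by any prescribed factor, for both targets and suitable $G$. Appendix A.3 gives the example.

### 3.3 The group lasso

The obstruction in Theorem 1 also arises from the group lasso, on a specially constructed design. Append to each $Y_g$ an independent coordinate $Z_g\sim\mathcal N(\zeta,\sigma^2)$. Use the $n$ coordinate blocks of size $k+1$ as groups, and allow finitely many additional columns as singleton groups. Let $S$ be the event that the group lasso with penalty $\lambda=1$ selects exactly the $n$ blocks.

**Proposition 2.** *Let $f$ be continuous and not of the form (5). There are $\sigma$, a finitely supported $G$, a number $t<\int f\,dG$, and $c>0$ with the following property. For all large $n$, one can choose $\zeta$ and the additional columns so that every lower bound for $T_f$ that is valid conditionally on $S$ satisfies $\mathbb P_G\{S,\ L\le t\}\ge c$.*

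## 4 Conclusion

In the orthogonal Gaussian model, we have characterized the continuous additive targets that can always be bounded consistently after selection, and computed the exact loss for other targets under i.i.d. bounded effects. For rotation-invariant effects with no known bound, the inner product of [22] marks the limit of what can be certified about the average norm.

These are worst-case results over deterministic rules. A particular design, or randomized selection, may allow more. Our accuracy guarantees restrict the number of outcomes, although coverage does not. The optimal bounds in Theorems 2 and 3 come from a duality argument, and we do not give an efficient algorithm for them.

## A Proofs

We twice use the following minimax theorem [7]. Suppose a payoff is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_y=\sup_y\min_x$.

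### A.1 Proof of Theorem 1

*Sufficiency in (a).* The class (5) is closed under rescaling the argument, so take $\sigma=1$ and $f(0)=0$. Obtain $f_j$ by restricting $\nu$ to $\|z\|\le j$. Then $f_j\uparrow f$, uniformly on compact sets by Dini's theorem.

Let $L^{(j)}$ be the bound (7) for $f_j$ at level $\alpha2^{-j}$. Since $T_{f_j}\le T_f$, a union bound shows that $\sup_{j\ge1}L^{(j)}$ satisfies (1). It is consistent by Proposition 1.

*A necessary inequality.* For a finitely supported signed measure $\lambda$, put
$$Q_f(\lambda)=\iint f(x+x')\,\lambda(dx)\lambda(dx').$$
Let $\nu_0,\nu_1$ be finitely supported distributions, and let $\bar\nu=(\nu_0+\nu_1)/2$. Define
$$G=c_0\,e^{\|\theta\|^2/2\sigma^2}(\bar\nu*\bar\nu),\qquad b^{(i)}=c_0\,e^{\|\theta\|^2/2\sigma^2}(\nu_i*\nu_i),$$
where $c_0$ normalizes $G$. Write
$$M_i(y)=\int e^{\langle x,y\rangle/\sigma^2}\nu_i(dx),\qquad w_i=\frac{M_i}{M_0+M_1},\qquad \nu_i^y(dx)=\frac{e^{\langle x,y\rangle/\sigma^2}\nu_i(dx)}{M_i(y)}.$$
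Then $p_{b^{(i)}}/p_G=(2w_i)^2$. If $b$ is uniform on $\{b^{(0)},b^{(1)}\}$, Lemma 1 therefore applies with $\gamma_n=1/2$ and $R_n\equiv0$.

The posterior under $b^{(i)}$ is $\nu_i^y*\nu_i^y$. The posterior under $G$ is the convolution square of $w_0\nu_0^y+w_1\nu_1^y$. Expanding the quadratic form gives
$$t_*-\int f\,dG=\int w_0(y)w_1(y)\,Q_f(\nu_1^y-\nu_0^y)\,p_G(y)\,dy.\tag{8}$$

Suppose (8) is negative, and choose $t$ strictly between $t_*$ and $\int f\,dG$. Under $\mathbb P_G$ the effects are bounded and $T_f(\theta)\to\int f\,dG$ in probability. Hence (4) contradicts certifiability. So certifiability at $\sigma$ forces (8) to be nonnegative.

*Parts (b) and (c).* Take $\nu_i$ to be the point mass at $x_i/2$. Then (8) has the sign of
$$f(x_0)+f(x_1)-2f\big((x_0+x_1)/2\big).$$
A continuous midpoint-convex function is convex, and affine functions have the form (5). This proves (b).

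For (c), replace $f$ by $-f$ if necessary and choose $x_0,x_1$ making (8) negative. Take $t$ as above and use Rule 1, which has boundedly many outcomes. By (3), the lower endpoint is at most $t$ with probability at least $1-\alpha e^\epsilon-\epsilon$. The upper endpoint is at least $T_f(\theta)$ with probability at least $1-\alpha$. Since $\alpha<1/2$, for small $\epsilon$ both events occur with probability bounded away from zero. This proves (c).

*Necessity in (a).* Let $\sigma\to\infty$ in (8). Under $p_G$ we have $y/\sigma^2\to0$ in probability, so (8) converges to $Q_f(\nu_1-\nu_0)/4$. Hence $Q_f(\lambda)\ge0$ whenever $\lambda$ has total mass zero.

We now use three classical results.

1. By Schoenberg's theorem [2, Ch. 3], this inequality makes the kernel $e^{sf(x+x')}$ positive semidefinite for every $s>0$.
2. A continuous function $F$ on $\mathbb R^k$ for which $F(x+x')$ is positive semidefinite is the two-sided Laplace transform of a positive measure ([4]; [2, Ch. 6]).
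3. If an infinitely divisible law has a moment generating function that is finite everywhere, its logarithm has the form (5) [20, Theorems 8.1 and 25.17].

By the first two, $e^{s(f-f(0))}$ is the moment generating function of a distribution $\mu_s$. Then $\mu_1=\mu_{1/j}^{*j}$ for every $j$, so the third gives (5).

*Part (d).* The square has the form (5). If $\|\theta\|^p$ is certifiable at one noise level, homogeneity makes it certifiable at all of them, so it has the form (5).

Every function of that form is twice continuously differentiable, which excludes $p<2$. Its Hessian at zero is $\Sigma+\int zz^\top\nu(dz)$, which vanishes only if the function is affine. This excludes $p>2$. $\square$

### A.2 Proof of Theorem 2

Let $D$ be the diameter of $\Theta$, and define
$$r_{b,G}(y)=\log\frac{p_b(y)/p_b(0)}{p_G(y)/p_G(0)}.$$
Then $\nabla r_{b,G}=m_b-m_G$, so $|r_{b,G}(y)|\le D\|y\|$. The constraint in (6) is equivalent to $\int r_{b,G}\,N(db)\equiv0$.

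*Part (b).* Choose a feasible $N$ whose value is less than $t=\underline f(G)+\epsilon$. Draw $b$ from $N$ and multiply it by $p_G(0)/p_b(0)$, so that $a_b=e^{r_{b,G}}$. Jensen's inequality and Hoeffding's lemma give
$$0\le R_n(y)\le\gamma_n^2D^2\|y\|^2/2.$$
Thus Lemma 1 applies with $\gamma_n=n^{-1/4}$ and $t_*=\int J_G\,dN<t$. Inequality (3), with a sufficiently small tolerance, proves (b).

For part (a), we first show that imitation is the only obstruction. The following lemma is a conditional version of the duality for composite tests [12].

**Lemma 2.** *Let $\mathcal U$ be a set of effect distributions. Suppose that*
$$\mathbb P_q\{|\log(p_\pi/q)(Y)|\le1\}\le\eta\tag{9}$$
*for every nonzero finitely supported measure $\pi$ on $H_t$ and every finite mixture $q$ of the densities $p_G^{\otimes n}$, $G\in\mathcal U$. Then every Borel set $A$ admits a test $\phi$ with*
$$\mathbb E_\theta[\phi1_A]\le\alpha\,\mathbb P_\theta(A)\quad(\theta\in H_t),\qquad \mathbb E_G[(1-\phi)1_A]\le C_\alpha\eta\quad(G\in\mathcal U).$$

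*Proof.* Consider the payoff $\int_A[(1-\phi)q+(\phi-\alpha)p_\pi]$, allowing also $\pi=0$. It is affine in $(q,\pi)$. It is also affine and continuous in $\phi$ on the weak-* compact set of tests. With $\ell=\log(p_\pi/q)$, its minimax value is
$$\sup_{q,\pi}\int_A\big[\min(q,p_\pi)-\alpha p_\pi\big]\le\sup_{q,\pi}\mathbb E_q\big[\min(1,e^\ell)\,1\{\ell\le\log(1/\alpha)\}\big].$$
Rescaling $\pi$ in (9) shows that $\ell$ falls in any interval of length two with probability at most $\eta$. Summing over such intervals bounds the value by $C_\alpha\eta$.

A minimizing $\phi$ satisfies every level constraint, since otherwise a large multiple of a point mass would make its payoff unbounded. Taking $\pi=0$ gives the second inequality. $\square$

Fix $G_0$ and $t<\underline f(G_0)$. We prove (9) with $\eta=O(n^{-1/2})$ on a neighborhood of $G_0$.

*Step 1: a Lagrange multiplier.* For bounded continuous $u:\mathbb R^k\to\mathbb R$, consider
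$$\int\big[J_{G_0}(b)+\mathrm{Cov}_{p_{G_0}}(u,r_{b,G_0})\big]N(db).$$
The supremum over $u$ is infinite unless $N$ is feasible in (6). For feasible $N$, the covariance term integrates to zero.

The covariance is continuous in $b$, and $J_{G_0}$ is lower semicontinuous by Fatou's lemma. The set of all $N$ is compact. The minimax theorem therefore gives $u$ and $\rho>0$ such that
$$J_G(b)+\mathrm{Cov}_{p_G}(u,r_{b,G})\ge t+\rho\quad\text{for all }b\in\mathcal P\tag{10}$$
holds at $G=G_0$.

The left side is continuous in $G$, uniformly in $b$. Indeed, $G\mapsto p_G$ is continuous in $L^1((1+\|y\|)dy)$, and $r_{b,G}-r_{b,G_0}=r_{G_0,G}$ tends to zero pointwise and is dominated by $D\|y\|$. After reducing $\rho$, (10) holds throughout a convex open neighborhood $\mathcal U$ of $G_0$.

*Step 2: anticoncentration.* Take $\pi$ and $q$ as in Lemma 2, and put $\ell=\log(p_\pi/q)$. Expectations in this step are under $q$, with $G$ regarded as random. We leave out one group at a time, as in the cavity method [17].

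Given $Y_{-g}$, the density of $Y_g$ is $p_c$, where $c=\mathbb E[G\mid Y_{-g}]$ lies in $\mathcal U$ by convexity. Let $b$ be the posterior of $\theta_g$ given $Y_{-g}$ under the prior $\pi$. Then
$$\ell(Y)=\ell_g+r_{b,c}(Y_g),$$
where $\ell_g$ depends only on $Y_{-g}$. The quantity $F_g=b_{Y_g}(f)$ is the $\pi$-posterior mean of $f(\theta_g)$ given all of $Y$. Since $\pi$ is supported on $H_t$,
$$\sum_gF_g\le nt.$$

Put $U_g=u(Y_g)-\mathbb E[u(Y_g)\mid Y_{-g}]$ and $\bar u=\int u\,p_G$. The conditional expectation equals $\mathbb E[\bar u\mid Y_{-g}]$. It is therefore at least as close to $\bar u$ in $L^2$ as the sample mean of $u$ over the other groups. Hence, for $n\ge2$,
$$\Big\|\sum_gU_g\Big\|_{L^2}\le\|u\|_\infty\Big(\sqrt n+\frac n{\sqrt{n-1}}\Big)\le3\|u\|_\infty\sqrt n.$$

For $M\ge1$, let $\Psi(x)=M/(1+e^{-x/M})$. Then $0<\Psi<M$ and $|(\log\Psi')'|\le1/M$. If $|r|\le D\|y\|$ and $\omega(y)=e^{D\|y\|/M}-1$, it follows that
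$$|\Psi'(x+r)-\Psi'(x)|\le\Psi'(x)\,\omega(y),$$
$$|\Psi(x+r)-\Psi(x)-r\Psi'(x)|\le\Psi'(x)\,D\|y\|\,\omega(y).$$
Also $\int(1+\|y\|)\,\omega\,p_c=O(1/M)$, uniformly in $c$. Since $U_g$ is conditionally centered,
$$\mathbb E\big[\Psi'(\ell)(F_g-t)+U_g\Psi(\ell)\mid Y_{-g}\big]=\Psi'(\ell_g)\big\{J_c(b)-t+\mathrm{Cov}_{p_c}(u,r_{b,c})+O(1/M)\big\}.$$
The error is uniform in $n$, $\pi$, $q$ and $Y_{-g}$. By (10), for a large fixed $M$ the right side is at least $(\rho/2)\,\mathbb E[\Psi'(\ell)\mid Y_{-g}]$.

Take expectations and sum over $g$ to obtain
$$\frac{n\rho}2\,\mathbb E\Psi'(\ell)\le\mathbb E\Big[\Psi(\ell)\sum_gU_g\Big]\le3M\|u\|_\infty\sqrt n.$$
Since $\Psi'$ is bounded below on $[-1,1]$, this proves (9) with $\eta=O(n^{-1/2})$.

*Step 3: combining the tests.* For each rational $t$, countably many of these neighborhoods cover $\{G:\underline f(G)>t\}$. Enumerate all resulting pairs as $(t_j,\mathcal U_j)$, $j\ge1$. On each selection event, apply Lemma 2 to the $j$th pair at level $\alpha2^{-j}$. Let $L_n$ be the supremum of the rejected $t_j$.

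If $L_n>T_f(\theta)$, a true hypothesis has been rejected. A union bound therefore gives (1).

Given $G$ and $\epsilon$, choose $j$ with $G\in\mathcal U_j$ and $t_j>\underline f(G)-\epsilon$. Summing over the $K_n$ outcomes, the $j$th test fails to reject with probability $O(K_n/\sqrt n)\to0$. This proves (a). $\square$

*The exponent $1/2$.* Apply Lemma 1 with $b$ a fixed point mass at a minimizer of $f$, and $\gamma_n=n^{-1/2}$. Rule 1 then has $O(\sqrt n)$ outcomes, and (3) holds for any chosen $t>\min f$.

*The exponent $1/4$.* Let $\Theta$ be the unit ball, $f=-\|\theta\|^2$, and $G$ the point mass at zero. Mixing the point masses at two opposite unit vectors shows that $\underline f(G)=-1$.

For $t<0$ and $\pi$ on $H_t$, the function $\ell$ is convex, with $\|\nabla\ell\|\le\sqrt n$ and $\Delta\ell+\|\nabla\ell\|^2\ge n|t|$. Taking $M=1$ gives
$$n|t|\,\mathbb E\Psi'(\ell)\le\mathbb E\,\Delta(\Psi\circ\ell)+2\sqrt n\,\mathbb E\big[\Psi'(\ell)\|\nabla\ell\|\big].$$
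The first term on the right is $\mathbb E[(\|Y\|^2-nk)\Psi(\ell)]=O(\sqrt n)$. Convex sets in $\mathbb R^d$ have Gaussian surface area $O(d^{1/4})$ [1], so the coarea formula bounds the second by $O(n^{3/4})$.

Thus (9) holds with $\eta=O(n^{-1/4})$. After any rules with $o(n^{1/4})$ outcomes, Lemma 2 certifies every $t<0$, although $\underline f(G)=-1$.

### A.3 Proof of Theorem 3

*Impossibility.* Put $\tilde G=e^{-\|\theta\|^2/2}G$, and let $b^{(j)}$ be the distribution proportional to $e^{\|\theta\|^2/2}\tilde G^{*j}$. Its posterior is $G_y^{*j}$, so its Bayes rule is $j\,m_G$.

Let $N$ choose $b^{(j)}$ with probability $1/j$, and the point mass at zero otherwise. This is feasible in (6) when $\Theta$ is a large enough ball. For $f=1\{\theta\ne0\}$, its value is at most $1/j$. For the norm, its value is
$$\mathbb E\Big\|\frac1j\sum_{i=1}^j\theta^{(i)}\Big\|\longrightarrow\mathbb E_G\|m_G(Y_1)\|\qquad(j\to\infty),$$
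where the $\theta^{(i)}$ are conditionally independent draws from $G_{Y_1}$. A bound valid on $\mathbb R^k$ is valid on the ball, so Theorem 2(b), with $j$ large, applies.

*Attainability.* For the indicator, take $L=0$. For the norm, fix $G_0$ supported in a ball of integer radius $B$, and fix $t<\mathbb E_{G_0}\|m_{G_0}(Y_1)\|$.

Approximating $\mathrm{dir}(m_{G_0})$ gives a smooth compactly supported $h$ with $\|h\|\le1$, and $\rho>0$, such that
$$\mathbb E_G\langle h(Y_1),\theta_1\rangle>t+\rho$$
at $G=G_0$. The distributions on the ball satisfying this inequality form an open set $\mathcal U$.

Take $\pi$ and $q$ as in Lemma 2, and use $\Psi$ with $M=1$. Let $\tilde\theta_g$ be the posterior mean under $\pi$. Then $\nabla_g\ell=\tilde\theta_g-\mathbb E_q[\theta_g\mid Y]$. Gaussian integration by parts gives
$$\mathbb E_q\Big[\Psi'(\ell)\sum_g\langle h(Y_g),\theta_g-\tilde\theta_g\rangle\Big]=\mathbb E_q\Big[\Psi(\ell)\sum_g\big\{\operatorname{div}h(Y_g)-\langle h(Y_g),Y_g-\theta_g\rangle\big\}\Big].$$
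Given $\theta$, the terms in braces are independent, centered and bounded. The right side is therefore $O(\sqrt n)$.

On the left, $\sum_g\langle h(Y_g),\tilde\theta_g\rangle\le nt$, because $\|h\|\le1$ and $\pi$ is supported on $H_t$. Given $G$, the sum $\sum_g\langle h(Y_g),\theta_g\rangle$ has mean at least $n(t+\rho)$ and variance $O(n)$.

It follows that $n\rho\,\mathbb E_q\Psi'(\ell)=O(\sqrt n)$, which gives (9). Step 3 of Appendix A.2, taken over all integer $B$ and rational $t$, now constructs $L_n$.

*Rotation invariance.* The Bayes rule is the gradient of $\log\int e^{\langle\theta,y\rangle}\tilde G(d\theta)$. For rotation-invariant $G$ this function is convex and radial, so $m_G(y)$ is a nonnegative multiple of $y$. Therefore $\|m_G(y)\|=\langle\mathrm{dir}(y),m_G(y)\rangle$, and taking expectations completes the proof. $\square$

*An example with boundedly many outcomes.* Fix $j\ge2$. Let $\nu_0$ be the point mass at zero, let $\nu_1$ be uniform on $\{x,-x\}$, and put $\bar\nu=(1-1/j)\nu_0+\nu_1/j$. Repeat the construction of Appendix A.1 with $j$-fold convolutions, choosing $b^{(1)}$ with probability $1/j$. Then $\mathbb E_b\,a_b^{1/j}\equiv1$, so Lemma 1 applies with $\gamma_n=1/j$.

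As $x\to0$, the exponential tilts vanish. For the norm, the limit of $t_*/\|x\|$ is at most $j^{-1/2}$, while the limit of $\int f\,dG/\|x\|$ is at least $(1-1/j)^{j-1}\ge1/e$. For the indicator, the corresponding bounds on $t_*$ and $\int f\,dG$ are $1/j$ and $1/e$. Both ratios $t_*/\int f\,dG$ can thus be made arbitrarily small, and (3) applies.

### A.4 Proof of Lemma 1

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. Let $b_{ig}$ be independent copies of $b$, and put $\mathbf b_i=b_{i1}\otimes\cdots\otimes b_{in}$. The random measure
$$\pi_0=\sum_{i\ge1}\Gamma_i^{-1/\gamma_n}\,\mathbf b_i|_{H_t}$$
is almost surely finite. For fixed $y$,
$$\frac{p_{\pi_0}(y)}{p_G^{\otimes n}(y)}=\sum_i\Gamma_i^{-1/\gamma_n}V_i,\qquad V_i=(\mathbf b_i)_y(H_t)\prod_ga_{b_{ig}}(y_g).$$

By the Poisson mapping theorem, the points $\Gamma_i/V_i^{\gamma_n}$ form a Poisson process of rate $\mathbb EV_1^{\gamma_n}$. The sum therefore has the law of
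$$(\mathbb EV_1^{\gamma_n})^{1/\gamma_n}S_n,\qquad S_n=\sum_i\Gamma_i^{-1/\gamma_n}.$$
Since $1/\gamma_n\ge2$,
$$\Gamma_1^{-1}\le S_n^{\gamma_n}\le\Big(\sum_i\Gamma_i^{-2}\Big)^{1/2}.$$
Thus $\gamma_n\log S_n$ is bounded in probability.

Define the probability kernel
$$\kappa_n(\cdot\mid y_g)=\frac{\mathbb E_b[a_b(y_g)^{\gamma_n}\,b_{y_g}(\cdot)]}{\mathbb E_b\,a_b(y_g)^{\gamma_n}}.$$
Using $x\le x^{\gamma_n}\le1$ on $[0,1]$, we can write
$$\mathbb EV_1^{\gamma_n}=\chi_n(y)\exp\Big\{\sum_gR_n(y_g)\Big\},\qquad \Big(\bigotimes_g\kappa_n(\cdot\mid y_g)\Big)(H_t)\le\chi_n(y)\le1.$$
The $\mathbb P_G$-mean of this lower bound is the probability that an average of $n$ bounded i.i.d. variables is at most $t$. Their common mean tends to $t_*<t$. By Chebyshev's inequality, $\chi_n(Y)\to1$ in probability.

Put $c_n=n\int R_n\,p_G$. By assumption, $\sum_gR_n(Y_g)-c_n$ has bounded variance. Hence
$$\gamma_n\log(p_{\pi_0}/p_G^{\otimes n})(Y)-c_n=O_P(1)$$
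under the joint law of $Y$ and $\pi_0$. Choose $C$ so that its absolute value is at most $C$ with probability at least $1-\epsilon$, for all large $n$. By Fubini's theorem, the same holds for some fixed realization of $\pi_0$. Take $\pi=e^{-c_n/\gamma_n}\pi_0$. $\square$

### A.5 Proof of Proposition 1

*Coverage.* Fix $\theta$ and write $T=T_f(\theta)$. Tilting the law of $X_s$ by $e^{\langle\theta,X_s\rangle-snT}$ gives another Lévy process $X^\theta$ with independent blocks. Take it independent of $Y$, and set $\tilde Y_s=Y+X_s^\theta$. Then
$$w_s(y):=e^{-snT}W_s(y)=\frac{\mathbb E[(1_Ap_\theta)(y-X_s^\theta)]}{p_\theta(y)},$$
where $p_\theta$ is the density of $Y$. Consequently, for every Borel set $F$,
$$\mathbb E_\theta[1_F(Y)\,w_s(Y)]=\mathbb P\{Y\in A,\ \tilde Y_s\in F\}.\tag{11}$$

In particular, $\mathbb E_\theta[1_A(Y)\,\mathcal E(T)]\le\mathbb P_\theta(A)$. Since $\mathcal E$ is nonincreasing, $L>T$ implies $\mathcal E(T)\ge1/\alpha$. Markov's inequality proves (1). The same argument covers the Monte Carlo average, which is unbiased and nonincreasing.

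*Short perturbations barely change the density.* Now suppose $\nu$ has bounded support and $\max_g\|\theta_g\|\le B$. Let $\varphi$ be the standard normal density on $\mathbb R^k$, and put $\xi_g=y_g-\theta_g$. The density of $\tilde Y_s$ relative to that of $Y$ is
$$\Lambda_s=\prod_g\lambda_{g,s},\qquad \lambda_{g,s}=\frac{\mathbb E\,\varphi(\xi_g-X_{g,s}^\theta)}{\varphi(\xi_g)}.$$

Let $\mathcal D_g$ be the generator of $-X_g^\theta$. Its drift, diffusion matrix, jump sizes and jump variance are uniformly bounded. Taylor's formula therefore gives
$$|\mathcal D_g^j\varphi(x)|\le Ce^{C\|x\|}\varphi(x),\qquad j=1,2.$$
Formula (5) also gives $\mathbb E\,e^{a\|X^\theta_{g,s}\|}\le2^k\exp(Cse^{Ca})$ for $a\ge0$. Differentiating the semigroup twice yields
$$|\partial_s^2\lambda_{g,s}|\le Ce^{C\|\xi_g\|}\exp\big(Cse^{C\|\xi_g\|}\big).$$

With probability tending to one, $\max_g\|\xi_g\|\le(\log n)^{2/3}$. On that event, $se^{C\|\xi_g\|}\to0$ uniformly for $s\le n^{-1/2}$. Expanding the logarithm gives
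$$|\log\Lambda_s|\le s\Big|\sum_g\frac{\mathcal D_g\varphi}{\varphi}(\xi_g)\Big|+Cs^2\sum_ge^{C\|\xi_g\|}.$$
The first sum has independent terms of bounded variance, and they are centered because $\int\mathcal D_g\varphi=0$. The second sum has mean $O(n)$.

Hence there is a small $c>0$ such that, with $s_0=c/\sqrt n$, the set
$$\mathcal G=\{y:\tfrac12\le\Lambda_s(y)\le2\ \text{ for all }s\le s_0\}$$
has probability at least $1-\epsilon/2$ for all large $n$.

*Perturbations return to the selection event.* We use a second-moment argument, as in Khintchine's recurrence theorem. For one outcome $A$, let
$$F=\Big\{y\in A\cap\mathcal G:\int_0^{s_0}w_s(y)\,ds\le\eta s_0\Big\},\qquad \tau=\int_0^{s_0}1_F(\tilde Y_s)\,ds.$$
Since $F\subseteq\mathcal G$, we have $\mathbb E\tau\ge s_0\,\mathbb P_\theta(F)/2$. The Markov property, the bound $\Lambda_s\le2$ on $F$, and (11) give
$$\mathbb E\tau^2\le4s_0\int_0^{s_0}\mathbb P\{Y\in F,\ \tilde Y_s\in F\}\,ds\le4\eta s_0^2\,\mathbb P_\theta(F).$$
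Comparing these moments shows that $\mathbb P_\theta(F)\le16\eta$. With $\eta=\epsilon/(32K)$, the sets $F$ for all outcomes have total probability at most $\epsilon/2$.

On the rest of $\mathcal G$, the bound $w_s\le\Lambda_s\le2$ implies
$$\int_{\eta s_0/4}^{s_0}w_s\,ds\ge\eta s_0/2.$$
Therefore, for $x\ge0$,
$$\mathcal E(T-x)\ge\frac{c\eta}2\exp\big(c\eta x\sqrt n/4\big).$$
This is at least $1/\alpha$ when $x=CK\log(2K)/\sqrt n$ and $C$ is large enough. $\square$

### A.6 Proof of Proposition 2

Appendix A.1 supplies $\sigma$, $G$ and $t<\int f\,dG$ for which (4) holds on a finite set $\Theta$. Fix a large $n$, with the corresponding measure $\pi$ and closed set $A=\{\ell\le2C\}$. Since $\ell$ is real analytic, the boundary of $A$ has measure zero. We approximate $A$ by a group lasso event.

Define
$$\iota(y)=\big(\mathrm{dir}(y_g,\zeta)\big)_{g\le n},\qquad Y_g'=\zeta Y_g/Z_g.$$
For $\zeta>0$, the map $\iota$ is a homeomorphism onto a subset of the sphere of radius $\sqrt n$. Every block in its image has a positive last coordinate.

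Suppose all $Z_g>1$. The group lasso restricted to the $n$ blocks then selects all of them and has residual $\iota(Y')$. By the optimality conditions, $S$ occurs if $|\langle x,\iota(Y')\rangle|<1$ for every additional column $x$. It fails if this quantity exceeds one for some column.

For $y\notin A$, take $x=(1+\delta)\iota(y)/n$ with $\delta>0$ small. Then $|\langle x,\iota(\cdot)\rangle|$ exceeds one near $y$ and is less than one throughout $A$. Any compact subset of $A^c$ can thus be excluded by finitely many columns, without excluding any point of $A$.

As $\zeta\to\infty$, we have $Y'\to Y$ in probability, and all $Z_g>1$ with probability tending to one. Choosing the compact set and $\zeta$ large, we obtain, for any $\eta>0$,
$$\max_{\theta\in\Theta^n}\mathbb P_\theta\big(S\,\triangle\,\{Y\in A\}\big)\le\eta.$$

Treat $Z$ as independent randomization. Validity given $S$ implies
$$\mathbb P_\theta\{Y\in A,\ L\le t\}\ge(1-\alpha)\,\mathbb P_\theta(A)-2\eta\qquad(\theta\in H_t).$$
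Integrating against $\pi$, as in (4), gives
$$\mathbb P_G\{S,\ L\le t\}\ge e^{-4C}(1-\alpha)(1-\epsilon)-2\eta\,\pi(H_t)-\eta.$$
The first term does not depend on $n$. For each $n$, choose $\eta$ so that the remaining terms remove at most half of it. $\square$
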